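# Maximizing Revenue when Bidders Can Impersonate Those Who Left

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidders who leave a shrinking market leave their names behind. We ask what it costs the seller if the remaining bidders can use those names. Each bidder of a known population participates independently with probability $p$. The seller cannot verify identities or impose fines, and she detects an impostor only when the owner of the name also bids. We show that, in Bayes–Nash equilibrium, the worst-case cost is exactly a factor of $p$. For arbitrary combinatorial valuations, a deterministic and fully efficient auction earns a $p$ fraction of the surviving welfare, and hence a $p^2$ fraction of the original welfare. No mechanism can guarantee more on either count. The $p^2$ guarantee is attainable without knowing $p$. We also find the exact fraction when several bidders share a name. Finally, we prove that $p$ remains the right factor for private valuations drawn from arbitrary independent multidimensional priors, provided that supply is logarithmically large.

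## 1 Introduction

A seller who knows her customers can tailor her terms to each of them. Those terms are attached to accounts, memberships or licenses, and when the market shrinks many of these fall out of use. A remaining customer may then prefer to buy under the name of a departed one whose terms were better.

Balcan, Prasad and Sandholm [2] introduced a model of combinatorial auctions in shrinking markets. The seller knows the valuations of a population $S$, and a random subset $S_0$ participates, containing each bidder independently with probability $p$. Their auctions are defined in terms of bidder identities. If identities can be trusted and the auction format is unrestricted, the seller can collect the entire optimal welfare $W(S_0)$ by personal take-it-or-leave-it offers. This raises the question we study.

*How much of this revenue depends on the seller's ability to check who is bidding?*

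Without such a check, the only evidence of fraud is that two bids carry the same name. The seller cannot tell which of the two is the victim, so we do not let her fine either one. She can only refuse to serve them. In effect the bidders audit each other, and the audit weakens as the market shrinks.

### 1.1 Summary of the contributions

Section 2 defines *impersonation-proof* mechanisms. In these, honest bidding is a Bayes–Nash equilibrium and no bid is ever charged more than its declared value. Let $\mathsf{OPT}=\mathbb E[W(S_0)]$ be the optimal revenue with verified names. Our main theorem is the following.

**Theorem 1.1.** *Let $0<p<1$.*

*(a) For every population with arbitrary combinatorial valuations, there is a deterministic impersonation-proof mechanism that, on every submarket $S_0$, allocates efficiently and collects*
$$p\,W(S_0)+(1-p)\,\mathsf{Rev}_{VCG}(S_0).$$
*Its expected revenue is at least $p\cdot\mathsf{OPT}\ge p^2\,W(S)$.*

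*(b) For every $\varepsilon>0$ there is a population with $\mathsf{OPT}=p\,W(S)$ on which no impersonation-proof mechanism earns more than $(p+\varepsilon)\,\mathsf{OPT}$.*

In Section 3 we prove part (b). The bound covers mechanisms that randomize, allocate inefficiently, or pay the bidders.

In Section 4 we prove part (a). The difficulty is that the auditors are also competitors. An impostor succeeds exactly when the owner of the name is absent, so success also removes a rival. For this reason it is not enough to charge each winner $p$ times her value. With one item and three bidders of value about $1$, that rule gives the lowest bidder about $(1-p)^3$ if she is honest and about $(1-p)^2$ if she poses as the highest. We show that adding a $1-p$ share of the VCG price corrects this for all valuations, including complements.

Section 4 has two further results. The $p^2W(S)$ guarantee can be met without knowing $p$. If up to $c$ bidders share a name, the optimal fraction of $W(S)$ is exactly $p\,\tau_c(p)$, where
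$$\tau_c(p)=p\cdot\max_t\Pr[\mathrm{Bin}(c-1,p)=t].$$
Here $\tau_1(p)=p$, and $\tau_c(p)\sim\sqrt{p/(2\pi c(1-p))}$ as $c\to\infty$.

In Section 5 valuations are private and drawn from arbitrary independent priors. With $O(\varepsilon^{-2}\log(m/(\varepsilon p)))$ copies of each of $m$ goods, the seller keeps a $(1-\varepsilon)p$ fraction of the optimal revenue with verified names, and the constant $p$ is again tight. For a single item we determine the fraction up to a factor of $4$, and the loss to first order as $p\to1$.

### 1.2 Related work

**Shrinking markets.** Assuming submodular welfare, Balcan et al. [2] guarantee revenue $\Omega(p^2/k^{1+\log_{1/\gamma}(4/p)})\,W(S)$, where $k$ and $\gamma$ depend on the instance. They ask for tight bounds, and whether $p$ must be known. Their result uses dominant strategies and bidder identities, so it is not formally comparable to ours. We answer both questions for unverified identities. Dobzinski and Uziely [8] study the revenue lost when one bidder leaves a single-item auction.

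**Anonymous auctions.** Tzamos and Wilkens [18] observe that anonymity is free when values are known and everyone participates, which is the case $p=1$. Piketty [15] uses a similar idea in taxation. Tzamos and Wilkens also show that anonymous dominant-strategy auctions can lose a factor linear in the number of bidders. Deb and Pai [7] implement discriminatory single-item auctions by symmetric ones, with interim participation constraints in their main result. False-name bidding [19] concerns the different threat of one bidder submitting several bids.

**Correlation and verification.** With fines, correlation permits full surplus extraction [6]. Without fines, the closest precedent we know is Example 2 of Fu, Liaw, Lu and Tang [10]. There a single buyer's lie is detected with probability $1/2$, and withholding the item lets the seller charge a third of its value. Probabilistic verification [3, 5] treats detection as an exogenous technology. We take from these works the idea that withholding supports a price proportional to value. Our contribution is the exact constant in combinatorial markets where the test is carried out by competitors. Weakest-type mechanisms [4] also use side information to improve on VCG, but under dominant strategies, where no constant fraction is possible here (Section 3).

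**Tools.** Granting a fraction of the VCG discount is a known, generally manipulable, payment rule in exchanges [14]. Section 4.3 uses quotas in the spirit of Jackson and Sonnenschein [11]. Section 5 uses the ex ante relaxation, as in Alaei [1].

## 2 Problem formulation

**The market.** There are $m$ items and a set $S$ of $n\ge2$ bidders. Bidder $i$ has a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and quasilinear utility. Until Section 5 the seller knows $v_1,\dots,v_n$. For $T\subseteq S$, let $W(T)$ be the largest welfare of an allocation to $T$. Write $T+i$ for $T\cup\{i\}$, and for $i\notin T$ put
$$u_i(T)=W(T+i)-W(T)\ge0 .$$
The VCG auction on a set $R$ chooses an efficient allocation $\alpha$ and charges bidder $j$ the price $v_j(\alpha_j)-u_j(R\setminus\{j\})$.

Each bidder belongs to $S_0$ independently with probability $p\in(0,1)$, and we write $q=1-p$. If $\alpha^*$ is efficient for $S$, then
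$$W(S_0)\ge\sum_{i\in S_0}v_i(\alpha_i^*),\qquad\text{so}\qquad \mathsf{OPT}\ge p\,W(S).\tag{1}$$

**Unverified names.** Each participant submits one bid without seeing who else is present. A bid is a name $j\in S$, and it declares the valuation $v_j$. Anyone may use any name. The mechanism receives the bids in uniformly random order and sees nothing else. It assigns them disjoint bundles and payments, possibly at random.

**Impersonation-proofness.** A mechanism is *impersonation-proof* if it satisfies two conditions.

1. *No fines.* On every input, a bid that receives bundle $b$ pays at most its declared value for $b$.
2. *Honesty is an equilibrium.* If all other participants bid honestly, then bidding honestly maximizes a participant's expected utility.

The first condition is ex post individual rationality, required also on inputs with repeated names. Our impossibility results allow negative payments. None of our mechanisms uses them.

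**Shared names.** In Sections 3 and 4.3 we also let up to $c$ bidders with the same valuation share a name, as the members of a customer category do. They participate independently, and honesty means using the shared name. The basic model is $c=1$.

## 3 Impersonation can cost a factor of $p$

**Theorem 3.1.** *For every $c\ge1$ and $\varepsilon>0$ there is a population with $c$ bidders per name and $\mathsf{OPT}=p\,W(S)$ on which every impersonation-proof mechanism earns at most $(\tau_c(p)+\varepsilon)\,\mathsf{OPT}$.*

An impostor leaves two traces: an extra bid under the name she takes, and a missing bid under her own. The first is worth $\tau_c(p)$ to the seller. We make the second nearly worthless by having many potential impostors.

*Proof.* Fix integers $K,L\ge2$. For $\ell=1,\dots,L$, level $\ell$ has $K^\ell$ names. Each is shared by $c$ bidders who value every nonempty bundle at $K^{-\ell}$. There are as many items as bidders, so $W(S)=cL$ and $\mathsf{OPT}=pcL$.

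Let $x_j(N)\in[0,1]$ be the probability that a bid under name $j$ receives a nonempty bundle, when $N$ is the vector counting the other bids under each name. In the expectations below, the coordinates of $N$ are independent $\mathrm{Bin}(c,p)$ variables.

A participant whose true name is $i$ faces the same distribution, except that $N_i\sim\mathrm{Bin}(c-1,p)$. Her distribution therefore has density
$$Z_i=\frac{c-N_i}{cq}.$$
The $Z_i$ are independent, with mean $1$ and variance $p/(cq)$. Since $Z_i$ decreases in $N_i$,
$$\mathbb E[(Z_i-1)^+]=\max_t\big(\Pr[\mathrm{Bin}(c-1,p)\le t]-\Pr[\mathrm{Bin}(c,p)\le t]\big)=\tau_c(p).\tag{2}$$
Let $A_\ell$ and $A'_\ell$ be the averages of $\mathbb E[Z_jx_j]$ and of $\mathbb E[x_j]$ over the names $j$ of level $\ell$. Both lie in $[0,1]$, and (2) gives $A_\ell-A'_\ell\le\tau_c(p)$.

Let $U_i$ be the expected utility of an honest participant named $i$. Suppose $i$ has level $\ell<L$ and $j$ has level $\ell+1$. A bid under $j$ pays at most $K^{-\ell-1}$ when it is served and at most $0$ otherwise. Since using the name $j$ is not profitable,
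$$K^\ell U_i\ge(1-1/K)\,\mathbb E[Z_ix_j]\ge\mathbb E[Z_ix_j]-1/K .$$
The average $\bar Z$ of $Z_i$ over level $\ell$ satisfies $\mathbb E|\bar Z-1|\le\sqrt{p/(qK)}$. Averaging the last display over $i$ and $j$ thus shows that the mean utility $\bar U_\ell$ at level $\ell$ satisfies
$$K^\ell\bar U_\ell\ge A'_{\ell+1}-\zeta,\qquad\text{where }\zeta=1/K+\sqrt{p/(qK)} .$$

Revenue is welfare minus utility. Level $\ell<L$ therefore pays $pc(A_\ell-K^\ell\bar U_\ell)\le pc(A_\ell-A'_{\ell+1}+\zeta)$ in expectation, and level $L$ pays at most $pcA_L$. The total is at most
$$pc\Big(A_1+\sum_{\ell=2}^L(A_\ell-A'_\ell)+L\zeta\Big)\le\Big(\frac1L+\tau_c(p)+\zeta\Big)\mathsf{OPT}.$$
Take $K$ and $L$ large. $\square$

Both parts of our definition matter. If fines were allowed, a large fine on repeated names would restore all of $\mathsf{OPT}$.

If instead honesty had to be optimal for every realized set $T$ of other participants, no constant fraction would survive. To see this, take $c=1$ above and argue as in [18]. For fixed $T$, the names outside $T$ face a common incentive-compatible single-buyer menu. Posted prices are optimal for a single buyer [13], so the payments of these names sum to at most $\max_\ell K^{-\ell}(K+\dots+K^\ell)\le2$. Since $\Pr[S_0=T+j]=(p/q)\Pr[S_0=T]$, revenue is at most $2p/q$, while $\mathsf{OPT}=pL$.

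## 4 Main guarantee with unverified names

Our mechanism has one parameter, $\beta\in[0,1]$.

---

**Mechanism $\mathcal B_\beta$**

(1) Discard every bid whose name occurs more than once. Let $R$ be the set of remaining names.

(2) Choose an efficient allocation $\alpha$ for $R$.

(3) Charge each $j\in R$ the price $v_j(\alpha_j)-(1-\beta)\,u_j(R\setminus\{j\})$.

---

The price is $\beta$ times the declared value plus $1-\beta$ times the VCG price. An honest bidder $i$ who faces a set $T$ of honest bidders gets utility $(1-\beta)u_i(T)$.

**Lemma 4.1.** *Each $j\in R$ pays between $\beta v_j(\alpha_j)$ and $v_j(\alpha_j)$. The revenue is $\beta W(R)+(1-\beta)\mathsf{Rev}_{VCG}(R)\ge\beta W(R)$.*

*Proof.* Taking away $j$'s bundle leaves an allocation to $R\setminus\{j\}$. Hence $0\le u_j(R\setminus\{j\})\le v_j(\alpha_j)$, which gives the first claim. Summing the prices gives the second. $\square$

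The next lemma is the key step. Whatever $i$ gains from $j$'s name when $j$ is absent is covered by the utility that $i$ forfeits when $j$ is present.

**Lemma 4.2.** *Let $i\ne j$ and $T\subseteq S\setminus\{i,j\}$. Let $d$ be the utility of $i$ when she bids under the name $j$ and the other bids are $T$. Then for every $r\in[\beta,1]$,*
$$(1-r)\,d\le(1-\beta)\big[(1-r)\,u_i(T)+r\,u_i(T+j)\big].$$

*Proof.* Put $\Delta=W(T+i)-W(T+j)=u_i(T)-u_j(T)$. Let $b$ be the bundle assigned to the name $j$ on input $T+j$. Handing $b$ to $i$ gives an allocation to $T+i$ of welfare $W(T+j)-v_j(b)+v_i(b)$. Thus $v_i(b)-v_j(b)\le\Delta$, and
$$d=v_i(b)-v_j(b)+(1-\beta)u_j(T)\le(1-\beta)u_i(T)+\beta\Delta .$$
Because $W$ is monotone,
$$\Delta\le W(T+i+j)-W(T+j)=u_i(T+j).$$
Substitute this, multiply by $1-r$, and use $\beta(1-r)\le(1-\beta)r$ together with $u_i(T+j)\ge0$. $\square$

*Proof of Theorem 1.1.* For (a), run $\mathcal B_p$. Consider a participant $i$ and a name $j\neq i$, and condition on $T=S_0\setminus\{i,j\}$. Bidder $j$ is present with probability $p$. If she is present, a bid by $i$ under her name is discarded. So, with $r=\beta=p$, the left side of Lemma 4.2 is $i$'s expected utility from using the name $j$, and the right side is her expected utility from honesty. Hence honesty is an equilibrium. Lemma 4.1 and (1) give the remaining claims.

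Part (b) is Theorem 3.1 with $c=1$. $\square$

Like VCG, the mechanism needs at most $n+1$ calls to a winner determination routine.

### 4.1 Applications

Let $\mathcal F$ be a nonempty family of allocations that is closed under taking a bundle away from a bidder and under handing a bundle to a bidder who has none. If $W$ and step (2) maximize over $\mathcal F$, the proofs above are unchanged.

Theorem 1.1(a) therefore holds under a limit on the number of winners and under bundling constraints, the two applications considered in [2]. The benchmark is then the constrained welfare. The guarantee does not depend on the number of winners or bundles.

### 4.2 General and unknown distributions over submarkets

Lemma 4.2 allows any $r\ge\beta$. So $\mathcal B_p$ keeps all the properties in Theorem 1.1(a) under any distribution in which each bidder is present with probability at least $p$, whatever the presence of the others. In particular, a lower bound on the participation rate is enough.

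The seller can also do without that lower bound, by reading the rate off the turnout. Let $\mathcal B_*$ be the mechanism that uses $\beta=(|R|-1)/(n-1)$ in step (3). Call a distribution over submarkets *exchangeable* if the probability of a set depends only on its size.

**Theorem 4.3.** *For every population there is one deterministic mechanism that, under every exchangeable distribution, is impersonation-proof and earns at least $\Pr[1,2\in S_0]\cdot W(S)$. In particular, it earns at least $p^2W(S)$ for all $p$ simultaneously. If $W$ is submodular, the mechanism is efficient.*

*Proof.* First suppose that $W$ is submodular, and run $\mathcal B_*$. Condition on $i\in S_0$ and $|S_0|=s$. Any other bidder $j$ is then present with probability $\beta=(s-1)/(n-1)$. This is also the parameter in use whenever $i$'s bid is not discarded.

If $s=n$, every false name is discarded. If $s=1$, apply Lemma 4.2 with $r=\beta=0$. Otherwise let $T$ be a uniformly random $(s-1)$-subset of $S\setminus\{i,j\}$, and obtain $T'$ by deleting a uniformly random element of $T$. Honesty yields
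$$(1-\beta)\,\mathbb E\big[(1-\beta)u_i(T)+\beta\,u_i(T'+j)\big].$$
Submodularity gives $u_i(T'+j)\ge u_i(T+j)$. By Lemma 4.2 with $r=\beta$, using the name $j$ yields no more than honesty.

By Lemma 4.1 and the first inequality in (1), the expected revenue is at least
$$\sum_i v_i(\alpha_i^*)\;\mathbb E\Big[\mathbf 1[i\in S_0]\,\frac{|S_0|-1}{n-1}\Big]=\Pr[1,2\in S_0]\cdot W(S).$$

For general valuations, let $\mathcal F$ consist of the allocations that give each bidder at most one of the bundles of $\alpha^*$. This family is closed as in Section 4.1, and restricting to it does not change $W(S)$. The restricted welfare is the value of an assignment problem, which is submodular in the set of bidders [16]. Run $\mathcal B_*$ over $\mathcal F$. $\square$

The last construction works with any allocation $\alpha$ in place of $\alpha^*$, and it only solves matching problems. So any allocation can be turned, in polynomial time, into an impersonation-proof mechanism whose revenue is at least $p^2$ times the welfare of $\alpha$.

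### 4.3 Shared names

When names are shared, a repeated name is no longer proof of fraud. The seller can instead impose a quota.

**Theorem 4.4.** *If each name is shared by at most $c$ bidders, some impersonation-proof mechanism earns at least $p\,\tau_c(p)\,W(S)$. No larger fraction of $W(S)$ can be guaranteed.*

*Proof.* The second claim is Theorem 3.1. For the first, choose $t$ attaining the maximum in (2), and put
$$a=\Pr[\mathrm{Bin}(c-1,p)\le t],\qquad a'=\Pr[\mathrm{Bin}(c,p)\le t].$$
Then $a-a'=\tau_c(p)$.

The allocation $\alpha^*$ is a maximum-weight matching between the bidders and its own bundles. By assignment duality [17], there are $y_k,\pi_l\ge0$ with $y_k+\pi_l\ge v_k(\alpha^*_l)$ for all bidders $k,l$, and with equality when $k=l$.

For a name $j$, let $X_j$ be the uniform lottery over the bundles that $\alpha^*$ gives to its $c_j$ owners. Let $\bar y_j$ and $\bar\pi_j$ be the averages of the dual variables over those owners. Extending valuations linearly to lotteries, we have for all names $i,j$
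$$\bar y_i+\bar\pi_j\ge v_i(X_j),\qquad\text{with equality when }i=j.\tag{3}$$

For each name $j$, the mechanism draws an independent $D_j\sim\mathrm{Bin}(c-c_j,p)$. It serves the bids under $j$ if their number is at most $\min\{c_j,\ t+1-D_j\}$, and discards them otherwise. Served bids are matched uniformly at random to distinct owners' bundles. Each pays a fixed fraction of its declared value, chosen so that the expected payment is $v_j(X_j)-(a'/a)\bar y_j$. Since $0\le\bar y_j\le v_j(X_j)$, this fraction can be taken in $[1-a'/a,\,1]$.

An honest bidder named $i$ is served with probability $a$, so her expected utility is $a'\bar y_i$. Under another name $j$ she is served with probability at most $a'$. By (3), her expected utility when served is then at most
$$v_i(X_j)-v_j(X_j)+\bar y_j=v_i(X_j)-\bar\pi_j\le\bar y_i .$$
So honesty is an equilibrium. The revenue is at least
$$\sum_j c_j\,p\,a\,(1-a'/a)\,v_j(X_j)=p\,\tau_c(p)\,W(S).\qquad\square$$

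## 5 How to sell when valuations are private

We return to one bidder per name and drop the assumption that valuations are known. Each $v_j$ is drawn independently from a known prior $F_j$ of finite support, independently of participation. A bid is now a pair $(j,w)$ with $w$ in the support of $F_j$. Honesty means reporting both one's name and one's valuation.

In this section $\mathsf{OPT}$ is the optimal revenue of a Bayesian incentive compatible, interim individually rational mechanism that can verify names. For point-mass priors this agrees with the earlier definition.

### 5.1 Arbitrary priors with logarithmic supply

There are $m$ goods with $B$ copies each, and a bidder receives at most one copy of each good. Valuations on $2^{[m]}$ remain arbitrary.

**Theorem 5.1.** *Let $0<\varepsilon<1/2$ and $B\ge2\varepsilon^{-2}\ln(m/(\varepsilon p))$. Some impersonation-proof mechanism earns at least $(1-2\varepsilon)\,p\cdot\mathsf{OPT}$.*

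The instance of Theorem 3.1 can be viewed as a single good in arbitrarily large supply, so the constant $p$ cannot be improved.

The mechanism randomizes between a personal menu and common item prices. We choose them so that no personal menu undercuts the item prices. Access to the item prices with probability $q$ is then worth at least as much as any stolen name.

*Proof.* A *menu* for $j$ assigns to each $w$ in the support of $F_j$ a lottery $X_j(w)$ over bundles and a price $t_j(w)$. Each type must weakly prefer its own option to the other options and to the null option. For item prices $\theta\in\mathbb R^m_{\ge0}$, let $\theta(X)$ be the expected price of the lottery $X$, and define
$$\Pi_j(\theta)=\max_{\text{menus}}\ \mathbb E_{w\sim F_j}\big[t_j(w)-\theta(X_j(w))\big].$$
The interim rules of a mechanism with verified names are menus, and together they use at most $B$ copies of each good in expectation. Hence for every $\theta$,
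$$\mathsf{OPT}\le B\|\theta\|_1+p\sum_j\Pi_j(\theta).\tag{4}$$

*Choosing the prices.* Set $\delta=\varepsilon p$, $\eta=q/(1-\delta)$ and $\kappa=1-\eta>0$. Over menus $(X_j,t_j)$ and unrestricted lotteries $Y_j(w)$, solve the linear program
$$\max\ \ p\sum_j\mathbb E_w\big[\kappa\,t_j(w)+\eta\,w(Y_j(w))\big]$$
$$\text{subject to}\quad p\sum_j\mathbb E_w\big[\kappa\Pr[e\in X_j(w)]+\eta\Pr[e\in Y_j(w)]\big]\le(1-\varepsilon)B\quad\text{for every good }e.$$
It is feasible and bounded. Let $\theta$ be optimal multipliers for the supply constraints. An optimal solution maximizes the Lagrangian, which separates. So each menu attains $\Pi_j(\theta)$, and $Y_j(w)$ is supported on bundles attaining
$$g(w)=\max_b\ \big(w(b)-\theta(b)\big)\ge0 .$$

Moreover,
$$t_j(w)\ge\theta(X_j(w))\quad\text{for all }j,w.\tag{5}$$
Otherwise, delete all options of $j$'s menu that violate (5), and let their buyers choose among the remaining options and the null option. The other types keep their choices. The resulting menu would have value above $\Pi_j(\theta)$, a contradiction.

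*The mechanism.* Discard repeated names. Each remaining bid $(j,w)$ independently draws a tentative sale.

- With probability $\kappa$, draw $b\sim X_j(w)$ at price $t_j(w)\,w(b)/w(X_j(w))$, reading $0/0$ as $0$.
- With probability $\eta$, draw $b\sim Y_j(w)$ at price $\theta(b)$.

Either price lies in $[0,w(b)]$. A bid's sale is executed if the tentative sales of the *other* bids use at most $B-1$ copies of every good. If any sale is executed, then all tentative sales together use at most $B$ copies of each good, so the outcome is feasible.

When the others are honest, their demand for a good is a sum of independent Bernoulli variables with total mean at most $(1-\varepsilon)B$. By the Chernoff bound it reaches $B$ with probability at most $e^{-\varepsilon^2B/2}\le\delta/m$. So a bid under one's own name is executed with probability at least $1-\delta$, independently of its declared valuation and of its draw.

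*Incentives.* Under her own name, a bidder of type $v$ does best by declaring $v$, in both branches. She then earns at least $(1-\delta)\eta\,g(v)=q\,g(v)$.

Under another name, (5) shows that her expected utility from an executed sale is at most $g(v)$ in either branch. The sale is executed only if the owner of the name is absent. She therefore earns at most $q\,g(v)$.

*Revenue.* By complementary slackness, the tentative sales are worth $(1-\varepsilon)B\|\theta\|_1$ in expectation at prices $\theta$. Their expected payments exceed this by $\kappa p\sum_j\Pi_j(\theta)$. Revenue is thus at least
$$(1-\delta)\Big[(1-\varepsilon)B\|\theta\|_1+\kappa\,p\sum_j\Pi_j(\theta)\Big].$$
We have $(1-\delta)(1-\varepsilon)\ge1-2\varepsilon$ and $(1-\delta)\kappa=(1-\varepsilon)p$. Comparing with (4) completes the proof. $\square$

### 5.2 A single item

For a single item, our upper and lower bounds agree only up to a constant factor.

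**Theorem 5.2.** *For one item, some impersonation-proof mechanism earns at least $\kappa\cdot\mathsf{OPT}$, where $\kappa=p/(4q)$ if $p\le2/3$ and $\kappa=1-q/p$ if $p\ge2/3$. No fraction larger than $p$ can be guaranteed.*

*Proof.* We use two facts about the nondecreasing ironed virtual values $\varphi_j$ ([13]; see [9] for finite supports). First, $\mathsf{OPT}=\mathbb E[\max_{j\in S_0}\varphi_j(v_j)^+]$. Second, if $r$ is the least value in the support with $\varphi_j(r)\ge\theta$, or the least with $\varphi_j(r)>\theta$, then
$$r\Pr[v_j\ge r]=\mathbb E\big[\varphi_j(v_j)\mathbf 1[v_j\ge r]\big].\tag{6}$$
In particular, $r\ge\theta+\mathbb E[(\varphi_j(v_j)-\theta)^+]$.

Let $\eta=\min\{1/2,\,q/p\}$. Then $q\kappa=p\eta(1-\eta)$ and $\kappa+\eta\le1$. Discard repeated names. Each remaining bid $(j,w)$ is independently made *personal* with probability $\kappa$, made *common* with probability $\eta$, or dropped. A personal bid scores $\varphi_j(w)$ and a common bid scores $w$.

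The highest nonnegative score wins, with ties broken by name. A personal winner pays her lowest winning report. A common winner pays the larger of $0$ and the highest other score. Under one's own name, reporting the true value is therefore optimal.

Suppose bidder $i$, with value $v$, considers the name $j$. Condition on everyone except $i$ and $j$, and let $\theta$ be the larger of $0$ and their highest score. Put $\theta'=\theta+\mathbb E[(\varphi_j(v_j)-\theta)^+]$. By the consequence of (6), impersonation earns at most
$$q\big[\eta(v-\theta)^++\kappa(v-\theta')^+\big].$$
For honesty, count only the outcomes in which $i$ is common and $j$ is absent, dropped or personal. By Jensen's inequality these earn at least
$$\eta\big[q(v-\theta)^++p(1-\eta)(v-\theta')^+\big].$$
The two expressions are equal, so honesty is an equilibrium.

By (6), personal winners pay their scores in expectation. A common winner pays at least the positive part of every personal score. So revenue is at least the expected positive part of the highest personal score, which is at least $\kappa\cdot\mathsf{OPT}$.

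For the upper bound, take the population of Theorem 3.1 with $c=1$ and a single item. Let each bidder have her stated value with probability $\sigma$, and value $0$ otherwise. Bids of value $0$ pay at most $0$. Let $x_j(N)$ be the probability that a positive bid under $j$ wins, averaged over the values of the other bids. The same proof bounds revenue by $\sigma(p+\varepsilon)pL$.

With verified names, the seller can sell at full value whenever exactly one participant has a positive value. So $\mathsf{OPT}\ge\sigma(1-\sigma)^npL$. Let $\sigma\to0$ and then $\varepsilon\to0$. $\square$

## 6 Conclusions and future research

In a shrinking market with known valuations, verifying identities is worth exactly a factor of $1/p$ in the worst case, and the best guarantee without verification requires no loss of welfare. The same factor governs private multidimensional valuations once supply is logarithmic.

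Several questions remain. We conjecture that $p$ is the exact fraction in Theorem 5.2. We do not know whether even $\Omega(p)$ is attainable when private valuations, complements and scarce supply occur together. For shared names, Theorem 4.4 is exact relative to $W(S)$, and it is open whether $\tau_c(p)\,\mathbb E[W(S_0)]$ is always attainable. Finally, our results allow one bid per bidder and concern the honest equilibrium, which need not be unique. It would be interesting to know what survives with multiple bids, or under full implementation in the sense of [12].
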